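\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Submodular Feature Selection]{Submodular Feature Selection:\\
a Nearly Tight Shapley--Folkman Theorem without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the Shapley--Folkman theorem, a separable feature selection problem matches its relaxation once a constant number of features is added. Most measures of the value of a feature set, including information gain in naive Bayes, are submodular but not separable. We determine what remains of the theorem in that case. Given $d$ monotone submodular objectives and a fractional selection of $k$ features, we ask for a set that is at least as good in every objective, fractional selections being valued by the multilinear extension. We prove that $O(1)$ extra features suffice if $d\le4$, that $O(\log k)$ suffice if $d=5$, and that $O_d(k^{1/2-2/(d-1)})$ suffice if $d\ge6$. The last bound is optimal up to a factor $\sqrt{\log k}$. The Shapley--Folkman phenomenon therefore holds for four submodular objectives and fails for six. For coverage functions, sums of matroid ranks and Gaussian information gain it holds for every $d$, with $O(d^2)$ extra features. The sets can be found in polynomial time, up to an arbitrarily small loss in the objectives.
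\end{abstract}

\keywords{Sparsity, Shapley--Folkman Theorem, Submodular Functions, Multilinear Extension, Sphere Packing.}

\maketitle

\section{Introduction}
Selecting $k$ features out of $m$ is a combinatorial problem, and it is usually solved by rounding a continuous relaxation. Askari, d'Aspremont and El Ghaoui \cite{AAE} measure the cost of this rounding in features. For sparse multinomial naive Bayes, they show that the optimal likelihood $\phi(k)$ and its convex relaxation $\psi(k)$ satisfy
\begin{equation}\label{eq:aae}
\phi(k)\le\psi(k)\le\phi(k+4).
\end{equation}
This bound involves no Lipschitz constant and depends on neither $m$ nor $k$. It comes from the Shapley--Folkman theorem, which applies because the likelihood and the constraints are sums over the features.

The predictive value of a feature set is not such a sum. Even in a naive Bayes model, a feature says less about the label once other features have been observed, and information gain is only submodular \cite{KG}. A single submodular objective can be rounded at no cost \cite{AS,CCPV}. The Shapley--Folkman question arises when one set must serve $d\ge2$ objectives, for example several binary tasks, several populations or several candidate models. Let $\Delta_d(k)$ be the number of extra features needed, in the worst case, to match a fractional selection of $k$ features in $d$ monotone submodular objectives at once (Definition~\ref{def:delta}). For additive objectives the answer is $d-1$. Our results are the following.

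\begin{itemize}
\item We prove in Theorem~\ref{thm:upper}, with no assumption on the size of the marginal gains, that
\[
\Delta_d(k)=\begin{cases}
O(1) & d\le4,\\
O(\log 2k) & d=5,\\
O\big(d\,k^{\frac12-\frac2{d-1}}+d^3\big) & d\ge6.
\end{cases}
\]
For a class containing coverage functions, sums of matroid ranks and Gaussian information gain, $O(d^2)$ extra features suffice for every $d$.

\item We show in Theorem~\ref{thm:lower} that the exponent is exact. For $d\ge6$ and large $k$,
\[
\Delta_d(k)\ge c_d\,k^{\frac12-\frac2{d-1}}\big/\sqrt{\log k}.
\]
Six objectives can thus require about $k^{1/10}$ extra features.

\item We give a polynomial-time version of the rounding. For multi-objective submodular maximization with at most $k$ features, it yields the ratio $1-1/e-O(1/k)$ when $d\le4$, and $1-1/e-o(k^{-1/2})$ for every fixed $d$.
\end{itemize}

The usual proof of the Shapley--Folkman theorem moves to an equally good point with few fractional coordinates. This is impossible already for two submodular objectives (Proposition~\ref{prop:isolated}). We instead put a price on the variance of the fractional point and raise the price gradually. Two facts control this process. The convex part of the Hessian of a multilinear extension is bounded by its gradient. Moreover, at a point where no progress can be made, the fractional features define a packing of caps on the unit sphere of $\reals^d$. The exponent $2/(d-1)$ comes from the area of this sphere.

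\paragraph{Related Work on Shapley--Folkman Bounds}
The theorem appeared in \cite{Starr} and was applied to duality gaps in \cite{AE}. Refined and constructive versions are given in \cite{UB,BT,KCA,DA}, and smooth or random instances are studied in \cite{DX,Hubner}. Versions for discrete convex sets and $M$-convex functions appear in \cite{MT,MC}. These results concern Minkowski sums, or objectives that split into blocks tied together by a few constraints. Here every feature may interact with every other, in every objective.

\paragraph{Related Work on Rounding Submodular Objectives}
Pipage rounding \cite{AS,CCPV} gives $\Delta_1(k)=0$. For several objectives, \cite{KMGG} match the optimum by multiplying the budget by a logarithmic factor. The closest work is that of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}. They round the multilinear relaxation of a fixed number of objectives with relative loss $\varepsilon$, after an enumeration that takes time $m^{\mathrm{poly}(1/\varepsilon)}$. The enumeration is avoided in \cite{Udwani,SM} when $k$ is large compared with a power of $1/\varepsilon$. These roundings rest on concentration inequalities, whose natural scale is $\sqrt k$ features. Our bounds lie below that scale for every fixed $d$. We know of no earlier bound independent of $k$ for general $d\in\{2,3,4\}$ submodular objectives, and of no earlier lower bound that grows with $k$.

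Several ingredients have precedents. Descent along directions of negative curvature of a smoothed maximum is used in discrepancy theory \cite{PV}. The condition in Definition~\ref{def:pos} comes from \cite{DRY}, where it is verified for sums of matroid ranks. Nonnegative symmetric matrices with zero diagonal and few nonpositive eigenvalues are studied in \cite{CFJK}, which shows that there are arbitrarily large ones with only two. Lemma~\ref{lem:pack} is a quantitative limit on such matrices. Our examples use the classical lifting of spheres to vectors in Lorentz space.

\section{Background on Submodular Objectives}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$, and assume $m\ge2$. The all-ones vector is $\ones$, the coordinate vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. For $y\in[0,1]^m$, the notation $R\sim y$ means that the random set $R$ contains each $i$ independently with probability $y_i$. The variance of $|R|$ is
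\[
V(y):=\sum_{i=1}^m y_i(1-y_i)\le\ones^\top y .
\]
Constants in $O(\cdot)$ are absolute, and those in $O_d(\cdot)$ depend only on $d$.

\subsection{Objectives}
A function $f:2^{[m]}\to\reals$ is \emph{submodular} if, for each $i$, the marginal gain $f(S+i)-f(S)$ is a nonincreasing function of $S\subseteq[m]-i$. It is \emph{monotone} if these gains are nonnegative. An \emph{objective} is a monotone submodular function with $f(\emptyset)=0$.

The motivating example is naive Bayes. If the features $X_1,\dots,X_m$ are independent given the label $Y$, then $f(S)=I(Y;X_S)$ has marginal gains $H(X_i\mid X_S)-H(X_i\mid Y)$, so it is an objective \cite{KG}.

\subsection{The Multilinear Extension}
The multilinear extension of an objective $f$ is $F(y):=\E_{R\sim y}f(R)$. It satisfies $\partial_iF=\E[f(R+i)-f(R-i)]\ge0$, $\partial_{ii}F=0$ and $\partial_{ij}F\le0$. Hence $F$ is concave along nonnegative directions, so
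\begin{equation}\label{eq:concave}
F(y')\le F(y)+\nabla F(y)^\top(y'-y)\qquad\text{whenever }y'\ge y .
\end{equation}
It is also convex along $e_i-e_j$. We can therefore trade mass between two fractional coordinates until one of them is integral, without decreasing $F$. Repeating this, and rounding up the last fractional coordinate, is \emph{pipage rounding} \cite{AS,CCPV}. It gives a set $S$ with
\begin{equation}\label{eq:pipage}
|S|\le\lceil\ones^\top y\rceil,\qquad f(S)\ge F(y).
\end{equation}

We use two further standard facts. Harris's inequality \cite{Harris} states that $\E[f(R)g(R)]\le\E f(R)\,\E g(R)$ when $R\sim y$, $f$ is nondecreasing and $g$ is nonincreasing. On the unit sphere of $\reals^d$, $d\ge2$, the points within Euclidean distance $r\le2$ of a given point have normalized measure at least $\frac12(r/2)^{d-1}$ \cite[Lem.\,2.3]{Ball}.

\section{Feature Selection without Separability}

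\subsection{Several Objectives with a Sparsity Constraint}
Given objectives $f_1,\dots,f_d$ with extensions $F_1,\dots,F_d$, and an integer $k\ge1$, the selection problem and its relaxation are
\[
\phi(k):=\max_{|S|\le k}\ \min_{l\in[d]}f_l(S),\qquad
\nu(k):=\max_{x\in[0,1]^m,\ \ones^\top x\le k}\ \min_{l\in[d]}F_l(x).
\]

\begin{definition}\label{def:delta}
$\Delta_d(k)$ is the least integer $\Delta\ge0$ with the following property. For all $m$, all objectives $f_1,\dots,f_d$ on $[m]$ and all $x\in[0,1]^m$ with $\ones^\top x\le k$, there is a set $S$ with
\[
|S|\le k+\Delta\qquad\text{and}\qquad f_l(S)\ge F_l(x)\quad\text{for all }l\in[d].
\]
\end{definition}

Thus $\phi(k)\le\nu(k)\le\phi(k+\Delta_d(k))$, in analogy with \eqref{eq:aae}. Since each objective can be rescaled, no smaller shift works for all instances. Applying \eqref{eq:pipage} to each objective and taking the union gives $\Delta_d(k)\le(d-1)k$. To improve on this we need two lemmas.

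\subsection{Curvature}
The Hessian of $F$ can be very large compared with its gradient. The first lemma shows that, in the natural scaling, its positive eigenvalues are much smaller. It takes a stronger form for the following class.

\begin{definition}\label{def:pos}
An objective $f$ has \emph{positive type} if, for every $S$, the $m\times m$ matrix
\[
G_S(i,j):=f(S+i)+f(S+j)-f(S+i+j)-f(S)
\]
is positive semidefinite.
\end{definition}

The rows of $G_S$ indexed by $S$ vanish, and its diagonal holds the marginal gains. The class is closed under nonnegative combinations. It contains every matroid rank function, because $G_S$ is then a direct sum of all-ones blocks, one for each parallel class of the matroid contracted by $S$, and a zero block \cite{DRY}. In particular it contains all coverage functions.

It also contains the information gain $f(S)=\frac12\log\det M_S$, where $M_S=I+\sum_{i\in S}a_ia_i^\top$, of the naive Bayes model in which $Y$ is a standard Gaussian vector and $X_i\mid Y\sim\mathcal N(a_i^\top Y,1)$. To see this, for $i,j\notin S$ put $c_{ij}=a_i^\top M_S^{-1}a_j$ and $\rho_{ij}=c_{ij}/\sqrt{(1+c_{ii})(1+c_{jj})}$. The matrix with entries $-\frac12\log(1-\rho_{ij}^2)=\sum_{t\ge1}\rho_{ij}^{2t}/(2t)$ is positive semidefinite by the Schur product theorem. It agrees with $G_S$ off the diagonal, and its diagonal entries are at most $G_S(i,i)=-\frac12\log(1-\rho_{ii})$.

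\begin{lemma}[The gradient bounds the convexity]\label{lem:curv}
Let $f$ be an objective, let $y\in[0,1]^m$, and let $J$ be a set of coordinates with $0<y_i<1$ and $\partial_iF(y)\le\gamma$. Put $\sigma_i=\sqrt{y_i(1-y_i)}$, $\Sigma=\diag(\sigma_i)_{i\in J}$ and $v=\sum_{i\in J}\sigma_i^2$. Then
\[
\Sigma\,\nabla^2_{JJ}F(y)\,\Sigma\preceq\gamma\,(2\sqrt v+3)\,I .
\]
If $f$ has positive type, the right-hand side can be replaced by $\gamma I$.
\end{lemma}

\begin{proof}
Write $H=\Sigma\nabla^2_{JJ}F(y)\Sigma$ and fix a unit vector $\xi\in\reals^J$. For $R\sim y$, let
\[
\zeta_i=\frac{\ones_{i\in R}-y_i}{\sigma_i},\qquad Z=\sum_{i\in J}\xi_i\zeta_i .
\]
We have $\E[f\zeta_i]=\sigma_i\partial_iF(y)$, $\E[f\zeta_i\zeta_j]=H_{ij}$ for $i\ne j$, and $\zeta_i^2=1+(1-2y_i)\zeta_i/\sigma_i$. Therefore
\begin{equation}\label{eq:fz}
\E[fZ^2]-F(y)=\xi^\top H\xi+\sum_{i\in J}\xi_i^2(1-2y_i)\,\partial_iF(y)\ \ge\ \xi^\top H\xi-\gamma .
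\end{equation}

The function $\rho=(1+Z^2)/2$ is a probability density with respect to the law of $R$. We show that the reweighted law is dominated by a nearby product law. Adding $i\in J$ to $R$ changes $Z$ by $s_i=|\xi_i|/\sigma_i$ in absolute value. Since $2|Z|\le1+Z^2$, it multiplies $\rho$ by at most $\kappa_i:=1+s_i+s_i^2$. Define $y'$ by multiplying the odds of each $i\in J$ by $\kappa_i$:
\[
y_i'=\frac{\kappa_iy_i}{1+(\kappa_i-1)y_i}\quad(i\in J),\qquad y'_i=y_i\quad(i\notin J).
\]
For $i\in J$ we have
\[
0\le y_i'-y_i\le\sigma_i^2(\kappa_i-1)=\sigma_i|\xi_i|+\xi_i^2 .
\]
The density of the reweighted law with respect to the product law with marginals $y'$ is proportional to $\rho(R)\prod_{i\in R\cap J}\kappa_i^{-1}$, which is nonincreasing in $R$. Harris's inequality under the latter law, followed by \eqref{eq:concave} and the Cauchy--Schwarz inequality, gives
\[
\E[f\rho]\le F(y')\le F(y)+\gamma(\sqrt v+1).
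\]
As $\E[fZ^2]-F(y)=2(\E[f\rho]-F(y))$, the first claim follows from \eqref{eq:fz}.

If $f$ has positive type, then $\E\,G_R\succeq0$. This matrix has diagonal entries $(1-y_i)\partial_iF$ and off-diagonal entries $-(1-y_i)(1-y_j)\partial_{ij}F$. Hence $\nabla^2_{JJ}F\preceq\diag(\partial_iF/(1-y_i))$, and $H\preceq\diag(y_i\partial_iF)\preceq\gamma I$.
\end{proof}

\subsection{Sphere Packing}
The second lemma replaces the dimension count in the classical proof.

\begin{lemma}\label{lem:pack}
Let $d\ge2$ and $\mu,\Lambda>0$. Let $W$ be a symmetric matrix with nonnegative entries and zero diagonal, and let $\Sigma=\diag(\sigma_i)$ with $0<\sigma_i\le1/2$. Suppose that $W-\mu I$ has at most $d$ negative eigenvalues and that $\Sigma(W-\mu I)\Sigma\succeq-\Lambda I$. Then $v=\sum_i\sigma_i^2$ satisfies
\[
v^{1+\frac2{d-1}}\le 8d\Lambda/\mu .
\]
\end{lemma}

\begin{proof}
By Sylvester's law of inertia, the negative part $N\succeq0$ of $\Sigma(W-\mu I)\Sigma$ has rank at most $d$. Its trace is thus at most $d\Lambda$. Write $\Sigma^{-1}N\Sigma^{-1}$ as the Gram matrix of vectors $a_i\in\reals^d$. Then
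\begin{equation}\label{eq:gram}
\sum_i\sigma_i^2\|a_i\|^2\le d\Lambda,\qquad
\xi^\top W\xi+\Big\|\sum_i\xi_ia_i\Big\|^2\ge\mu\|\xi\|^2\quad\text{for all }\xi .
\end{equation}
Taking $\xi=e_i$ gives $\|a_i\|^2\ge\mu$. Put $u_i=a_i/\|a_i\|$ and $r_i=\sqrt{\mu/2}\,/\|a_i\|\le1$. For $i\ne j$, the vector $\xi=e_i/\|a_i\|-e_j/\|a_j\|$ has $\xi^\top W\xi\le0$, so \eqref{eq:gram} gives
\[
\|u_i-u_j\|^2\ge2(r_i^2+r_j^2)\ge(r_i+r_j)^2 .
\]
The open caps with centers $u_i$ and radii $r_i$ are therefore disjoint, and $\sum_i\frac12(r_i/2)^{d-1}\le1$. Together with $\sigma_i^2\le1/4$ and \eqref{eq:gram}, this yields
\[
\sum_i\sigma_i^2r_i^{d-1}\le2^{d-1},\qquad\sum_i\sigma_i^2r_i^{-2}\le\frac{2d\Lambda}{\mu}.
\]
By H\"older's inequality,
\[
v\le\Big(\sum_i\sigma_i^2r_i^{d-1}\Big)^{\frac2{d+1}}\Big(\sum_i\sigma_i^2r_i^{-2}\Big)^{\frac{d-1}{d+1}}
\le\Big(\frac{8d\Lambda}{\mu}\Big)^{\frac{d-1}{d+1}} .\qedhere
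\]
\end{proof}

\subsection{Quality estimate}
Fix $d\ge2$ objectives and a point $x$ with $\ones^\top x\le k$. Set
\[
\theta:=-\frac2{d-1}\ \text{ if all the objectives have positive type},\qquad
\theta:=\frac12-\frac2{d-1}\ \text{ in the general case}.
\]
For $\beta\ge1$ and a price $\mu\in(0,1]$, consider the potential
\[
\Psi_\mu(y):=\ones^\top y+\mu V(y)+\sum_{l=1}^d e^{\beta(F_l(x)-F_l(y))},\qquad y\in[0,1]^m .
\]
Given $y$, let $J=\{i:1/m\le y_i\le1-1/m\}$. We call $y$ \emph{$\mu$-stable} if
\[
\partial_i\Psi_\mu(y)\ge-1\ \text{ for all }i\in J,\qquad\text{and}\qquad\nabla^2_{JJ}\Psi_\mu(y)\succeq-\mu I .
\]
Every minimizer of $\Psi_\mu$ is $\mu$-stable. The next bound is independent of $m$, of $\beta$ and of the scale of the objectives.

\begin{proposition}\label{prop:stable}
Every $\mu$-stable point satisfies $V(y)\le2\,(128d/\mu)^{1/(1-\theta)}$.
\end{proposition}

\begin{proof}
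Let $\Sigma$ and $v$ be as in Lemma~\ref{lem:curv}. Since $V(y)\le v+1$, we may assume $v\ge1$, and it suffices to show $v^{1-\theta}\le128d/\mu$. Fix the numbers $\lambda_l=\beta e^{\beta(F_l(x)-F_l(y))}$, and consider the objective $f=\sum_l\lambda_lf_l$ with extension $F$. For $i\in J$,
\[
\partial_iF(y)=1+\mu(1-2y_i)-\partial_i\Psi_\mu(y)\le3 .
\]
The matrix $W=-\nabla^2_{JJ}F(y)$ is nonnegative with zero diagonal, and
\[
-\mu I\preceq\nabla^2_{JJ}\Psi_\mu(y)=W-2\mu I+\beta\sum_{l=1}^d\lambda_l\,\nabla_JF_l(y)\nabla_JF_l(y)^\top .
\]
The last term has rank at most $d$, so $W-\mu I$ has at most $d$ negative eigenvalues. By Lemma~\ref{lem:curv} with $\gamma=3$,
\[
\Sigma(W-\mu I)\Sigma\succeq-\big(6\sqrt v+9+\tfrac14\big)I\succeq-16\sqrt v\,I .
\]
For objectives of positive type, $16\sqrt v$ can be replaced by $4$. In both cases Lemma~\ref{lem:pack} gives $v^{1-\theta}\le128d/\mu$.
\end{proof}

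We can now prove the main result.

\begin{theorem}[Submodular Shapley--Folkman theorem]\label{thm:upper}
There is an absolute constant $C$ such that $\Delta_d(k)\le B_d(k)$ for all $d\ge2$ and $k\ge1$, where
\[
B_d(k):=\begin{cases}
C & d\le4,\\
C\log 2k & d=5,\\
C\big(d\,k^{\frac12-\frac2{d-1}}+d^3\big) & d\ge6.
\end{cases}
\]
For objectives of positive type, $B_d(k)$ can be replaced by $Cd^2$.
\end{theorem}

\begin{proof}
\emph{Raising the price.} Let $T=\lceil\log_2m\rceil$ and $\mu_t=2^{t-T}$ for $t=0,\dots,T$. Start from $y^{-1}=x$, and choose $y^t$ so that
\begin{equation}\label{eq:seq}
y^t\text{ is $\mu_t$-stable}\qquad\text{and}\qquad\Psi_{\mu_t}(y^t)\le\Psi_{\mu_t}(y^{t-1}).
\end{equation}
A minimizer of $\Psi_{\mu_t}$ is one such choice. We have $\Psi_{\mu_0}(x)\le k+d+1$ and, for $t<T$,
\[
\Psi_{\mu_{t+1}}(y^t)=\Psi_{\mu_t}(y^t)+\mu_tV(y^t)\le(1+\mu_t)\,\Psi_{\mu_t}(y^t).
\]
Since $\sum_{t<T}\mu_t<1$, all the values in \eqref{eq:seq} are at most $K:=3(k+d+1)$. In particular $V(y^t)\le K$. The last point $y=y^T$ satisfies
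\begin{equation}\label{eq:last}
F_l(y)\ge F_l(x)-\frac{\log K}{\beta},\qquad
\ones^\top y\le k+d+1+Q,\qquad\text{where }Q:=\sum_{t=0}^{T-1}\mu_tV(y^t).
\end{equation}

\emph{The total cost.} With $A=128d$, Proposition~\ref{prop:stable} gives
\[
Q\le\sum_{\mu\in\{1/2,\,1/4,\,\dots\}}\min\Big\{\mu K,\ 2A^{\frac1{1-\theta}}\mu^{-\frac\theta{1-\theta}}\Big\}.
\]
If $d\le4$, then $\theta\le-1/6$. The second terms form a convergent geometric series, and $Q=O(1)$. If $d=5$, then $\theta=0$. The terms with $\mu\le1/K$ sum to at most $2$, and each of the others is at most $2A$, so $Q=O(\log K)$. If $d\ge6$, then $1/10\le\theta<1/2$. We use the first term for $\mu\le AK^{\theta-1}$ and the second for larger $\mu$. Both geometric series are $O(AK^\theta)$, so $Q=O(dk^\theta+d^2)$. Finally, for positive type the second term is at most $2A\mu^{2/(d+1)}$, so $Q=O(d^2)$.

\emph{The last fractional coordinates.} Since $\mu_T=1$, we have $V(y)\le2A^{1/(1-\theta)}$. This is $O(d^2)$ in general and $O(d)$ for positive type. Let $P=\{i:y_i\ge1/2\}$. Then
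\[
|P|\le\ones^\top y+2V(y),\qquad\sum_{i\notin P}y_i\le2V(y).
\]
For each $l$, apply \eqref{eq:pipage} to the objective $f_l(P\cup\cdot)-f_l(P)$ on $[m]\setminus P$. By monotonicity this gives a set $S_l$ with $|S_l|\le2V(y)+1$ and $f_l(P\cup S_l)\ge F_l(y)$. The set $S=P\cup S_1\cup\dots\cup S_d$ satisfies
\[
|S|\le k+Q+2d+1+2(d+1)V(y),\qquad f_l(S)\ge F_l(x)-\frac{\log K}\beta\quad\text{for all }l .
\]
Its size obeys the stated bound, whatever the value of $\beta$. As there are finitely many sets, one of them occurs for arbitrarily large $\beta$. That set has $f_l(S)\ge F_l(x)$ for all $l$.
\end{proof}

The theorem also bounds the gap of the Lagrangian dual, which is the convex problem
\[
\psi(k):=\min_{\alpha\ge0,\ \ones^\top\alpha=1}\ \max_{|S|\le k}\ \sum_{l=1}^d\alpha_lf_l(S).
\]

\begin{corollary}
We have $\phi(k)\le\psi(k)\le\frac e{e-1}\,\phi\big(k+\lfloor B_d(k)\rfloor\big)$.
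\end{corollary}

\begin{proof}
The first inequality is weak duality. By the minimax theorem, some random set $S$ of size at most $k$ has $\E f_l(S)\ge\psi(k)$ for all $l$. Let $x$ be its vector of marginals. The correlation gap inequality \cite{ADSY} states that $F(x)\ge(1-1/e)\,\E f(S)$ for every objective $f$ and every random set with marginals $x$. Now apply Theorem~\ref{thm:upper} to $x$.
\end{proof}

\subsection{Primalization}
The proof of Theorem~\ref{thm:upper} needs only stable points, and local search finds these.

\begin{proposition}\label{prop:algo}
Let $k\le m$ and $\varepsilon\in(0,1)$. Given $x$ and value oracles for the objectives, a randomized algorithm running in time polynomial in $m$, $d$ and $1/\varepsilon$ finds, with probability at least $1-\varepsilon$, a set $S$ that obeys the size bound of Theorem~\ref{thm:upper} and satisfies
\[
f_l(S)\ge F_l(x)-\varepsilon\max_if_l(\{i\})\qquad\text{for all }l .
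\]
\end{proposition}

\begin{proof}
Scale each nonzero objective so that $\max_if_l(\{i\})=1$, and take $\beta=2\log K/\varepsilon$. Then $0\le f_l\le m$, and the partial derivatives of $F_l$ of orders one to three are at most $2$ in absolute value.

Consider a point $y$ with $\Psi_\mu(y)\le K$, where $\mu\ge1/(2m)$. Within distance $1/(\beta m)$ of $y$ in the cube, the exponential terms sum to at most $eK$. There the second and third derivatives of $\Psi_\mu$ along unit vectors are bounded by some $M$ with $\beta m\le M=O(K\beta^3m^{3/2})$. The $F_l$ and their derivatives are expectations of bounded random variables. By sampling, we can thus estimate $\Psi_\mu$, its gradient and its Hessian at these points to any inverse polynomial accuracy, with exponentially small failure probability.

Such estimates either certify that $y$ is $\mu$-stable, or give $i\in J$ with $\partial_i\Psi_\mu(y)\le-1/2$, or give a unit vector $\xi$ supported on $J$ with $\xi^\top\nabla^2\Psi_\mu(y)\xi\le-\mu/2$. Let $\eta=\mu/(2M)$. As $\eta\le1/m$, steps of length $\eta$ supported on $J$ stay in the cube. By Taylor's formula, the last two cases give, respectively,
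\[
\Psi_\mu(y+\eta e_i)\le\Psi_\mu(y)-\frac\eta4,\qquad
\frac{\Psi_\mu(y+\eta\xi)+\Psi_\mu(y-\eta\xi)}2\le\Psi_\mu(y)-\frac{\mu\eta^2}6 .
\]
Choosing the sign by sampling, we decrease $\Psi_\mu$ by at least $\mu\eta^2/12$. Since $0\le\Psi_\mu\le K$ along the way, polynomially many steps lead from $y^{t-1}$ to a point $y^t$ satisfying \eqref{eq:seq}.

By \eqref{eq:last}, each objective has lost at most $\varepsilon/2$ at $y^T$. Each of the final pipage roundings makes at most $m$ comparisons. Estimating the compared values to accuracy $\varepsilon/(4m)$ loses at most another $\varepsilon/2$.
\end{proof}

\begin{corollary}
Fix $d\ge2$, and suppose that some set of $k$ features reaches given targets $b_1,\dots,b_d>0$. In time polynomial in $m$ and $1/\varepsilon$, we can find with probability at least $1-\varepsilon$ a set $S$ with $|S|\le k$ and
\[
f_l(S)\ge\Big(1-\frac1e-\frac{B_d(k)}k-\varepsilon\Big)b_l\qquad\text{for all }l .
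\]
\end{corollary}

\begin{proof}
Replace $f_l$ by the objective $\min(f_l,b_l)$. Under our hypothesis, the multi-objective continuous greedy algorithm of \cite{CVZ} finds, in polynomial time and with high probability, a point $x$ with $\ones^\top x\le k$ and $F_l(x)\ge(1-1/e-\varepsilon/2)b_l$ for all $l$. Let $k'=k-\lfloor B_d(k)\rfloor$. If $k'\le0$, take $S=\emptyset$. Otherwise $F_l(k'x/k)\ge(k'/k)F_l(x)$, by concavity along $x$. Apply Proposition~\ref{prop:algo} to $k'x/k$ with budget $k'$ and accuracy $\varepsilon/2$, and use $B_d(k')\le B_d(k)$.
\end{proof}

\section{Examples}
We now reverse Lemma~\ref{lem:pack} and build objectives from a packing. Let $d\ge2$, $m=2k$, $x=\ones/2$ and $\delta=m^{-1/(d-1)}$. A regular grid contains points $v_1,\dots,v_m\in[0,1]^{d-1}$ with pairwise distances at least $\delta$. Write vectors of $\reals^{d+1}$ as $z=(a,b,c)$ with $b\in\reals^{d-1}$, and define
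\[
w_i=(1,v_i,\|v_i\|^2),\qquad z(y)=\sum_{i=1}^m\big(y_i-\tfrac12\big)w_i,\qquad q(z)=\|b\|^2-ac+\frac{\delta^2}2a^2 .
\]
We identify sets with their indicator vectors, so that $a(S)=|S|-k$. A direct computation gives
\begin{equation}\label{eq:lorentz}
w_i^\top(\nabla^2q)\,w_j=\delta^2-\|v_i-v_j\|^2 .
\end{equation}
This is nonpositive for $i\ne j$, so $q(z(S))$ is submodular. It equals $\delta^2$ for $i=j$, so
\begin{equation}\label{eq:mean}
\E_{R\sim y}\,q(z(R))=q(z(y))+\frac{\delta^2}2V(y).
\end{equation}
Thus $q$ gains from randomization, while it vanishes on every set with $a=0$ and $b=0$. The budget will control $a$, and the $d$ objectives will control $b$.

Let $p_1,\dots,p_d\in\reals^{d-1}$ be unit vectors forming a regular simplex, so that $\min_lp_l^\top b\le-\|b\|/(d-1)$. Given a submodular function $h$ with marginal gains in $[-L,L]$, define
\begin{equation}\label{eq:fl}
f_l(S)=h(S)+(d-1)L\,p_l^\top b(S)+d^2L\,a(S)+\text{constant},
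\end{equation}
with the constant chosen so that $f_l(\emptyset)=0$. The marginal gains of $f_l$ are at least $L(d^2-1-(d-1)^{3/2})\ge0$, so $f_l$ is an objective. Write $\bar h$ for the multilinear extension of $h$. Since $z(x)=0$, every $y\in[0,1]^m$ satisfies
\begin{equation}\label{eq:minl}
\min_l\big(F_l(y)-F_l(x)\big)\le\bar h(y)-\bar h(x)-L\|b(y)\|+d^2L\,a(y).
\end{equation}

\subsection{Example 1: A Point That Cannot Be Moved}
The first example explains why the proof of Theorem~\ref{thm:upper} must pay for progress from the start.

\begin{proposition}\label{prop:isolated}
For every $d\ge2$ and $k\ge1$ there are $d$ objectives on $2k$ features for which $x=\ones/2$ is the only point $y$ with $\ones^\top y\le k$ and $F_l(y)\ge F_l(x)$ for all $l$.
\end{proposition}

\begin{proof}
Take $h(S)=q(z(S))$. Choose $L$ large enough to bound its marginal gains and to ensure $q(z(y))\le L(|a(y)|+\|b(y)\|)$ on the cube. By \eqref{eq:mean}, the right-hand side of \eqref{eq:minl} is at most
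\[
L|a(y)|+d^2L\,a(y)+\frac{\delta^2}2\big(V(y)-V(x)\big).
\]
This is negative when $a(y)\le0$ and $y\ne x$.
\end{proof}

\subsection{Example 2: Optimality of the Exponent}
In Example 1 the constant $L$ is of order $m$, so the gain from randomization is worth very little when measured in features. A random set, however, only sees $\|z\|$ of order $\sqrt m$. We therefore cut $q$ off beyond that scale, while keeping it submodular.

Let $\mathcal L$ consist of the linear forms $a$, $a+b_1,\dots,a+b_{d-1}$ and $a+c$. Each takes a value in $[1,d]$ at every $w_i$. They form a basis, so $|z|_{\mathcal L}:=\max_{\ell\in\mathcal L}|\ell(z)|$ is a norm.

\begin{lemma}\label{lem:cut}
There is a $C^2$ function $g:\reals^{d+1}\to\reals$ with $\sup\|\nabla g\|=O_d(1)$ such that
\begin{enumerate}
\item $g(z)=q(z)$ when $|z|_{\mathcal L}\le1$;
\item $w_i^\top\nabla^2g(z)\,w_j\le0$ for all $z$ and all $i\ne j$;
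\item $g(0,0,c)\le0$ for all $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ equal to $1$ on $\{|z|_{\mathcal L}\le2\}$ and to $0$ on $\{|z|_{\mathcal L}\ge3\}$. Fix an even convex $C^2$ function $\omega\ge0$ with bounded derivative, such that $\omega=0$ on $[-1,1]$ and $\omega''\ge1$ on $[2,3]$. The coefficients of $q$ and the vectors $w_i$ are bounded in terms of $d$. So there is $M=O_d(1)$ with $|w_i^\top\nabla^2(\chi q)\,w_j|\le M$ everywhere. Set
\[
g(z)=\chi(z)q(z)-M\sum_{\ell\in\mathcal L}\omega(\ell(z)).
\]
The gradient bound and (1) are immediate, and (3) holds because $q(0,0,c)=0$. For (2), the second term contributes
\[
-M\sum_{\ell\in\mathcal L}\omega''(\ell(z))\,\ell(w_i)\,\ell(w_j).
\]
This is always nonpositive, and it is at most $-M$ when $2\le|z|_{\mathcal L}\le3$. Outside that region, $\chi q$ is locally equal to $q$ or to $0$, so its contribution is nonpositive by \eqref{eq:lorentz}.
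\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\ge6$ there is $c_d>0$ such that, for all sufficiently large $k$,
\[
\Delta_d(k)\ge c_d\,\frac{k^{\frac12-\frac2{d-1}}}{\sqrt{\log k}} .
\]
\end{theorem}

\begin{proof}
Let $\tau=d\sqrt{2m\log m}$ and $h(S)=\tau\,g(z(S)/\tau)$. For distinct $i,j\notin S$,
\[
h(S+i+j)-h(S+i)-h(S+j)+h(S)
=\frac1\tau\int_0^1\!\!\int_0^1w_i^\top\nabla^2g\Big(\frac{z(S)+sw_i+tw_j}\tau\Big)w_j\,ds\,dt\le0,
\]
so $h$ is submodular. By the gradient bound and property (3) of Lemma~\ref{lem:cut}, there is $L=O_d(1)$ such that the marginal gains of $h$ lie in $[-L,L]$ and
\begin{equation}\label{eq:hup}
h(S)\le L\big(|a(S)|+\|b(S)\|\big)\qquad\text{for all }S .
\end{equation}

Next let $R\sim x$. For $\ell\in\mathcal L$, the variable $\ell(z(R))$ is a sum of $m$ independent centered terms, each ranging over an interval of length at most $d$. By Hoeffding's inequality, $|z(R)|_{\mathcal L}>\tau$ has probability at most $2(d+1)m^{-4}$. Outside this event $h(R)=q(z(R))/\tau$, and both quantities are always $O_d(m^2)$. By \eqref{eq:mean},
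\begin{equation}\label{eq:hmean}
\bar h(x)=\frac{m\delta^2}{8\tau}+O_d(m^{-2})
=\frac{m^{\frac12-\frac2{d-1}}}{8d\sqrt{2\log m}}+O_d(m^{-2}),
\end{equation}
which is positive for large $m$.

Define the objectives by \eqref{eq:fl}, and suppose that $f_l(S)\ge F_l(x)$ for all $l$. By \eqref{eq:minl} and \eqref{eq:hup},
\[
\bar h(x)\le L|a(S)|+d^2L\,a(S).
\]
This forces $a(S)>0$, and then $|S|-k=a(S)\ge\bar h(x)/((d^2+1)L)$. The claim follows from \eqref{eq:hmean} and $m=2k$.
\end{proof}

The coefficient $d^2$ in \eqref{eq:fl} can be replaced by any larger constant, which only changes $c_d$. The lower bound therefore holds even for nearly additive objectives, whose marginal gains all lie within any fixed factor $1+\eta$ of one another.

\section{Conclusion}
For every fixed $d\ge2$, rounding $d$ monotone submodular objectives without loss costs $k^{\max\{0,\,1/2-2/(d-1)\}+o(1)}$ extra features in the worst case. A bound of the form \eqref{eq:aae} thus holds, without separability, for the multilinear relaxation of up to four objectives. This covers the information gains of any four naive Bayes models. It holds for any fixed number of objectives of positive type, and it fails for six general ones.

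Three questions remain. We have not decided whether $\Delta_5(k)$ is bounded. For $d\ge6$, the upper and lower bounds differ by a factor $\sqrt{\log k}$. Finally, we do not know whether the lower bound can be realized by information gains.

\end{document}
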